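# Forward-Backward Polyhedral Analysis of Bounded Loop-Free Programs Is Undecidable with Three Variables and Decidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward and a backward analysis can be run in turn, each restricted by the result of the other, until a goal is shown to be unreachable. With convex polyhedra this sequence need not stabilise, and analysers cut it off after a few rounds. We study its outcome for recursion-free Horn clauses, which include loop-free programs, over bounded real variables with non-strict linear constraints. For such systems, safety is decidable and each single analysis can be computed exactly. Nevertheless, when predicates have three arguments, it is undecidable whether the alternation ever succeeds, even for safe deterministic programs, and no computable function bounds the number of rounds that it needs. With two arguments the problem is decidable, and the limit consists of computable polygons. Finally, if every predicate keeps a read-only copy of the inputs, the alternation is exactly as strong as a separate analysis of each input value. It then proves every safe deterministic system of our class in at most exponentially many rounds, and exponentially many can be necessary.

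## 1 Introduction

Many verification tools translate a program and its assertions into constrained Horn clauses and leave the proof to a solver. A solver based on abstract interpretation can propagate information forward from the facts and backward from the goal. It can also alternate the two directions, confining each analysis to what the previous one has not excluded. This technique goes back to P. Cousot [3,4]. A. Bakhirkin and D. Monniaux [1] adapted it to Horn clauses, implemented it for convex polyhedra [5], and showed that a successful run yields a model of the clauses.

The alternation need not stabilise, so their implementation stops after a fixed number of rounds. In their experiments, five forward analyses proved two more programs than three, and seven proved no more than five. This leaves basic questions open. Can one compute, from the program, a number of rounds after which it is pointless to continue? Can one compute the limit directly, as policy iteration does for least fixed points in template domains [9]? And when is the alternation guaranteed to succeed?

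For programs with loops there is an obstacle that has nothing to do with alternation. D. Monniaux recently showed that the existence of a polyhedral invariant is undecidable, so a single forward analysis is already out of reach [15]. To study the alternation itself, we remove this obstacle. We consider *recursion-free* systems over *bounded* real variables with *non-strict* linear constraints. Here no widening is needed, every analysis has a computable best result, and safety is decidable. For this class we obtain the following answers.

With three variables, it is undecidable whether the alternation succeeds (Theorem 1). This holds for a fixed safe, deterministic, loop-free program in which only two constants vary. Hence there is no computable cut-off, and no acceleration can compute the limit. The reason is that convex hulls create spurious states, through which the analysis can run a loop that the program does not have.

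With two variables this cannot happen. The limit is a family of polygons with algebraic vertices, and it can be computed even when no finite number of rounds reaches it (Theorem 2). Thus three is the exact threshold.

The outcome also depends on how the program is encoded. If every predicate keeps a copy of the inputs, the alternation succeeds exactly when it succeeds for each input value separately (Theorem 3). It therefore performs an infinite case split while storing one polyhedron per predicate. For deterministic systems it becomes complete, with an exponential bound on the number of rounds (Theorem 4). This applies in particular to the programs of Theorem 1, once their inputs are saved.

## 2 Background

**CHCs.** A clause has the form $P \leftarrow \varphi, P_1,\dots,P_n$, where $n\ge 0$ and $P,P_1,\dots,P_n$ apply predicates to affine terms over real variables. The constraint $\varphi$ is a conjunction of non-strict linear inequalities. Disjunctions are written as several clauses. Coefficients are rational unless we say otherwise. A *system* $\mathbb H$ is a finite set of clauses. Its goal is a 0-ary predicate $\mathfrak f$ that occurs in no body.

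An *atom* is a predicate applied to a real vector, and $\mathbb A$ is the set of all atoms. A valuation that satisfies $\varphi$ gives an *instance* of the clause, which has a head atom and $n$ body atoms. A *model* is a set of atoms that contains the head of an instance whenever it contains the body. The atoms of the least model are *derivable*, and $\mathbb H$ is *safe* if $\mathfrak f$ is not derivable.

**Restrictions.** Throughout the paper, every system is

- *recursion-free*: the predicates are ordered so that, in each clause, those of the body precede that of the head, and $\mathfrak f$ comes last;
- *bounded*: the valuations that satisfy the constraint of a clause form a bounded set.

The *arity* of a system is the largest number of arguments of a predicate. A system is *deterministic* if every clause has at most one body atom and no atom is the body of two instances with different heads. Such a system is a loop-free program with guards and affine assignments, and its arity is the number of program variables.

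**Transformers.** For a set of atoms $X$, we write $X[p]$ for the set of argument vectors of $p$ in $X$. Convexity and compactness are meant predicate by predicate, and $\operatorname{hull}X$ replaces each $X[p]$ by its convex hull. The set $\operatorname{post}(X)$ consists of the heads of the instances whose body lies in $X$. The *restricted pre-condition* $\operatorname{pre}|_R(X)$ of [1] consists of the body atoms of the instances whose body lies in $R$ and whose head lies in $X$.

### 2.1 Forward-Backward Proofs

A forward analysis can use an earlier result $b$ in two ways. It can intersect with $b$ after taking the convex hull, as in the iteration sequence of [1, Sect. 3.1]. Or it can do so before, as in the iterated query-answer transformation of [1, Sect. 3.2]. We call these the *plain* and the *tight* rule, and put

$$F(b,X)=\operatorname{post}(X)\qquad\text{or}\qquad F(b,X)=\operatorname{post}(X)\cap b,$$

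respectively. We fix either rule. All results hold for both.

A *forward-backward sequence* consists of $b_0=\mathbb A$ and convex sets $d_1,b_1,d_2,b_2,\dots$ such that

$$
\begin{aligned}
d_i&\supseteq b_{i-1}\cap\operatorname{hull}F(b_{i-1},d_i),\\
b_i&\supseteq(\{\mathfrak f\}\cap d_i)\cup\operatorname{hull}\operatorname{pre}|_{d_i}(b_i).
\end{aligned}\tag{1}
$$

If $\mathfrak f\notin d_k$, the sequence is a *proof with $k$ rounds*. A sound implementation with a convex domain produces a forward-backward sequence, whatever widening it uses.

Since there is no recursion, (1) has exactly one solution with equalities in place of the inclusions. One computes $d_i$ along the order of the predicates and $b_i$ against it. This solution consists of computable rational polytopes and satisfies $d_1\supseteq b_1\supseteq d_2\supseteq\cdots$. By monotonicity, it is termwise contained in every other solution.

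From now on, $d_i$ and $b_i$ denote this best sequence. We say that *the alternation succeeds* if $\mathfrak f\notin d_k$ for some $k$. Thus it succeeds within $k$ rounds exactly when some proof with $k$ rounds exists.

We will use one result of [1, Prop. 2]: for every $k$, the set

$$d_k\cup\bigcup_{i<k}(d_i\setminus b_i)\tag{2}$$

is a model. This needs only the inclusions (1) with the hulls removed, so it applies under both rules. If $\mathfrak f\notin d_k$, the model does not contain $\mathfrak f$, and the system is safe.

**Example 1 – A Loop Without a Loop.** Let $x$ range over $[0,1]$ and $\sigma$ over $\{-1,1\}$ in the clauses

$$
\begin{aligned}
&\mathsf a(x)\leftarrow \mathit{true}, &&\mathsf A(x,\sigma)\leftarrow\mathsf a(x), &&\mathsf B(x,0)\leftarrow\mathsf A(x,\sigma),\\
&\mathsf B(x/2,\sigma)\leftarrow\mathsf A(x,0), &&\mathfrak f\leftarrow\mathsf B(x,\sigma).
\end{aligned}
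$$

The system is safe, because no atom $\mathsf A(x,0)$ is derivable. Suppose that $d_k[\mathsf a]=[0,s]$. The convex hull adds the atoms $\mathsf A(x,0)$ with $x\le s$, and they produce $\mathsf B(x,\pm1)$ for $x\le s/2$. The backward analysis then gives $b_k[\mathsf B]=[0,s/2]\times[-1,1]$. This set contains $\mathsf B(x,0)$ exactly for $x\le s/2$, so $b_k[\mathsf a]=[0,s/2]$. Hence $b_k[\mathsf a]=[0,2^{-k}]$ for all $k\ge1$. Each round executes $x:=x/2$ once, and the sequence never stabilises.

### 2.2 The Limit of the Alternation

The *limit* is $L=\bigcap_i d_i=\bigcap_i b_i$. It is compact and convex. We call a set of atoms $Y$, convex or not, *stable* if

$$\text{(F)}\quad Y\subseteq\operatorname{hull}F(Y,Y),\qquad\qquad\text{(B)}\quad Y\subseteq\{\mathfrak f\}\cup\operatorname{hull}\operatorname{pre}|_Y(Y).$$

**Proposition 1.** *The limit $L$ is the greatest stable set. The alternation succeeds iff $\mathfrak f\notin L$, and this holds iff $L=\varnothing$. Both statements remain true for real coefficients.*

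*Proof.* Let $Y$ be stable and $Y\subseteq b_{i-1}$. Induction along the order of the predicates, using (F), gives $Y\subseteq d_i$. Induction against the order, using (B), then gives $Y\subseteq b_i$. Hence $Y\subseteq L$.

The operations $\operatorname{post}$, $\operatorname{pre}$ and $\operatorname{hull}$ commute with intersections of decreasing sequences of compact sets. Indeed, membership of an atom in the result has a witness. This is a clause instance or, for a hull in $\mathbb R^n$, a list of $n+1$ points and weights. If the atom belongs to every result, its witnesses form a decreasing sequence of non-empty compact sets, so one witness works at all stages. Passing to the limit in the equalities (1) shows that $L$ is stable.

Finally, $\mathfrak f\notin L$ means that $\mathfrak f\notin d_k$ for some $k$, and then $b_k=\varnothing$. ∎

## 3 Three Variables: Undecidability

We first generalise Example 1, and show that the alternation on a loop-free program solves a recursive system of inclusions. We then encode a counter machine in such inclusions.

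### 3.1 Recursion Through Spurious States

An *inclusion system* $E$ in dimension $n$ has unknowns $X_1,\dots,X_m\subseteq\mathbb R^n$. For each $i$ it specifies

- a rational polytope $P_i$;
- a finite set $\mathcal U_i$ of pairs $(j,g)$, where $j$ is an index and $g$ is a rational affine map of $\mathbb R^n$;
- an index $\pi(i)$ and a rational affine map $h_i$ of $\mathbb R^n$.

A *convex solution* is a tuple of compact convex sets such that, for all $i$,

$$X_i\subseteq P_i,\qquad X_i\subseteq\operatorname{conv}\bigcup_{(j,g)\in\mathcal U_i}g(X_j),\qquad h_i(X_i)\subseteq X_{\pi(i)}.\tag{3}$$

An *exact solution* is a tuple of arbitrary sets that satisfies (3) with $\operatorname{conv}$ removed. A solution is *non-empty* if one of its sets is.

We translate $E$ into a system $\mathbb H_E$ of arity $n+1$. Choose distinct rationals $\varepsilon_{ijg}\in(0,1)$, one for each $i$ and each $(j,g)\in\mathcal U_i$. In the following clauses, $i$ ranges over $1,\dots,m$ and $\sigma$ over $\{-1,1\}$. Every clause also constrains the vector $\mathbf x$ to a fixed rational box that contains all the $P_i$.

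$$
\begin{array}{lrcl}
\text{(H1)}&\mathsf{start}(\mathbf x,z)&\leftarrow&-m\le z\le m\\
\text{(H2)}&\mathsf a_i^\sigma(\mathbf x)&\leftarrow&\mathsf{start}(\mathbf x,\sigma i)\\
\text{(H3)}&\mathsf A_i(\mathbf x,\sigma)&\leftarrow&\mathsf a_i^\sigma(\mathbf x)\\
\text{(H4)}&\mathsf B_i(\mathbf x,0)&\leftarrow&\mathsf A_i(\mathbf x,\sigma)\\
\text{(H5)}&\mathsf B_i(g(\mathbf x),\sigma)&\leftarrow&\mathsf A_j(\mathbf x,\sigma\varepsilon_{ijg})\qquad\text{for }(j,g)\in\mathcal U_i\\
\text{(H6)}&\mathsf c_i^\sigma(\mathbf x)&\leftarrow&\mathbf x\in P_i,\ \mathsf B_i(\mathbf x,\sigma)\\
\text{(H7)}&\mathsf C_i(\mathbf x,\sigma)&\leftarrow&\mathsf c_i^\sigma(\mathbf x)\\
\text{(H8)}&\mathsf D_i(\mathbf x,\sigma)&\leftarrow&\mathsf C_i(\mathbf x,\sigma/2)\\
\text{(H9)}&\mathsf D_{\pi(i)}(h_i(\mathbf x),0)&\leftarrow&\mathsf C_i(\mathbf x,\sigma)\\
\text{(H10)}&\mathsf e_i(\mathbf x)&\leftarrow&\mathsf D_i(\mathbf x,\sigma)\\
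\text{(H11)}&\mathfrak f&\leftarrow&\mathsf e_i(\mathbf x)
\end{array}
$$

This system is bounded and recursion-free. It is deterministic, because clauses with the same body predicate require different values of the last argument. It is also safe. Every derivable $\mathsf A_j$-atom has last argument $\pm1$, so (H5) never applies. Hence every derivable $\mathsf B_i$-atom has last argument $0$, and (H6) never applies.

Informally, the analysis stores $X_i$ as the cylinder $X_i\times[-1,1]$. The two ends of a cylinder determine its inner slices. A clause that reads or writes an inner slice has no direct effect on the ends, and so information passes through it in one direction only.

**Proposition 2.** *Let $L$ be the limit of the alternation on $\mathbb H_E$.*

*(i) If $(S_i)$ is a non-empty exact solution of $E$, then $\mathfrak f\in L$ and $S_i\subseteq L[\mathsf c_i^\sigma]$ for all $i$ and $\sigma$.*

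*(ii) The sets $X_i=\operatorname{conv}(L[\mathsf c_i^{-1}]\cup L[\mathsf c_i^{1}])$ form a convex solution of $E$. It is non-empty if $\mathfrak f\in L$.*

*Proof.* (i) Let $Y$ consist of $\mathfrak f$ and of the following atoms, for all $i$, $\sigma$ and $\mathbf x\in S_i$:

- $\mathsf{start}(\mathbf x,\sigma i)$, $\mathsf a_i^\sigma(\mathbf x)$, $\mathsf c_i^\sigma(\mathbf x)$ and $\mathsf e_i(\mathbf x)$;
- $\mathsf A_i(\mathbf x,z)$, $\mathsf B_i(\mathbf x,z)$, $\mathsf C_i(\mathbf x,z)$ and $\mathsf D_i(\mathbf x,z)$ for $z\in[-1,1]$.

We show that $Y$ is stable. An atom of the second kind is a convex combination of the two with $z=\pm1$. So it suffices to treat these, the atoms of the first kind, and $\mathfrak f$.

Each of them is the head of an instance with body in $Y$. For $\mathsf B_i(\mathbf x,\sigma)$, use (H5) and $S_i\subseteq\bigcup g(S_j)$. For $\mathsf c_i^\sigma(\mathbf x)$, use (H6) and $S_i\subseteq P_i$. For $\mathsf D_i(\mathbf x,\sigma)$, use (H8). For $\mathfrak f$, use that some $S_i$ is non-empty. The other cases are immediate. This gives (F) under both rules.

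Each of them, except $\mathfrak f$, is also the body of an instance with head in $Y$. For $\mathsf A_i(\mathbf x,\sigma)$, use (H4). For $\mathsf C_i(\mathbf x,\sigma)$, use (H9) and $h_i(S_i)\subseteq S_{\pi(i)}$. The other cases are again immediate. This gives (B), and Proposition 1 yields $Y\subseteq L$.

(ii) In this part, the name of a predicate also denotes its set in $L$. For $p$ among $\mathsf A_i,\mathsf B_i,\mathsf C_i,\mathsf D_i$, we write $\overline p$ for the projection of this set onto $\mathbf x$, and $p\langle z\rangle$ for its slice at $z$. All these sets are convex.

We say *forward at $p$* when we apply (F) to $p$, and *backward at $p$* when we apply (B). The four predicates above occur in the clauses only with last argument in $[-1,1]$. Therefore a convex combination with last argument $\sigma$ involves only atoms with last argument $\sigma$.

We first show that $\overline{\mathsf A_i},\overline{\mathsf B_i},\overline{\mathsf C_i},\overline{\mathsf D_i}\subseteq X_i$.

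- Forward at $\mathsf C_i$, only (H7) applies, so $\overline{\mathsf C_i}\subseteq X_i$.
- Backward at $\mathsf B_i$, only (H6) applies, so $\overline{\mathsf B_i}\subseteq X_i$.
- Forward at $\mathsf D_i$, the ends come from (H8), so $\mathsf D_i\langle\sigma\rangle\subseteq\mathsf C_i\langle\sigma/2\rangle\subseteq X_i$. Forward at $\mathsf e_i$, we get $\mathsf e_i\subseteq X_i$. Backward at $\mathsf D_i$, we get $\overline{\mathsf D_i}\subseteq\mathsf e_i\subseteq X_i$.
- Backward at $\mathsf A_i$, the ends come from (H4), so $\mathsf A_i\langle\sigma\rangle\subseteq\mathsf B_i\langle0\rangle\subseteq X_i$. Backward at $\mathsf a_i^\sigma$, we get $\mathsf a_i^\sigma\subseteq X_i$. Forward at $\mathsf A_i$, we get $\overline{\mathsf A_i}\subseteq X_i$.

Now, forward at $\mathsf c_i^\sigma$ and at $\mathsf B_i$,

$$\mathsf c_i^\sigma\subseteq P_i\cap\mathsf B_i\langle\sigma\rangle,\qquad \mathsf B_i\langle\sigma\rangle\subseteq\operatorname{conv}\bigcup_{(j,g)\in\mathcal U_i}g(\overline{\mathsf A_j})\subseteq\operatorname{conv}\bigcup_{(j,g)\in\mathcal U_i}g(X_j).$$

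Backward at $\mathsf c_i^\sigma$ and at $\mathsf C_i$,

$$h_i(\mathsf c_i^\sigma)\subseteq h_i(\mathsf C_i\langle\sigma\rangle)\subseteq\mathsf D_{\pi(i)}\langle0\rangle\subseteq X_{\pi(i)}.$$

Taking the convex hull over both values of $\sigma$ gives (3). If $\mathfrak f\in L$, then forward at $\mathfrak f$ some $\mathsf e_i$ is non-empty, and so is $X_i$. ∎

### 3.2 Encoding a Counter Machine

A two-counter machine has finitely many states $q$. Each state carries one of three instructions:

- increment a counter and go to $q'$;
- test a counter, going to $q'$ if it is zero, and otherwise decrementing it and going to $q''$;
- halt.

We fix a machine with initial state $q_0$ such that the set of $n$ for which it halts from counter values $(n,0)$ is r.e.-complete [13].

We name the counters by the primes $r\in\{2,3\}$ and give the values $(\alpha,\beta)$ the *code* $t=2^{-\alpha}3^{-\beta}$. Following D. Monniaux [14,15], we place meaningful values on a parabola, where they are extreme points. Let

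$$v(t)=(t,t^2),\qquad T_s(x,y)=(sx,s^2y),\qquad K=\{(x,y)\mid y\ge x^2\}.$$

For $s>0$ we have $T_s(v(t))=v(st)$ and $T_s(K)=K$. Every $v(t)$ is an extreme point of $K$.

The inclusion system $E_n$ has dimension 2. Its unknowns are listed below. The polytope of $O$ is $\{v(1)\}$, and that of every other unknown is $[0,1]^2$. The symbol $\kappa_n$ denotes the constant map with value $v(2^{-n})$.

| Unknown | Contained in the convex hull of | Last condition in (3) |
|---|---|---|
| $O$ | $O$ | $\kappa_n(O)\subseteq X_{q_0}$ |
| $Z_2$ | $O\cup T_{1/3}(Z_2)$ | $\kappa_n(Z_2)\subseteq X_{q_0}$ |
| $Z_3$ | $O\cup T_{1/2}(Z_3)$ | $\kappa_n(Z_3)\subseteq X_{q_0}$ |
| $N$ | $O\cup T_{1/2}(N)\cup T_{1/3}(N)$ | $\kappa_n(N)\subseteq X_{q_0}$ |
| $X_q$, if $q$ increments $r$ | $T_r(X_{q'})$ | $X_q\subseteq N$ |
| $X_q$, if $q$ tests $r$ | $W_q\cup T_{1/r}(X_{q''})$ | $X_q\subseteq N$ |
| $W_q$, if $q$ tests $r$ | $X_{q'}$ | $W_q\subseteq Z_r$ |
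| $X_q$, if $q$ halts | $\varnothing$ | $X_q\subseteq N$ |

**Proposition 3.** *(i) If the machine runs forever from $(q_0,2^{-n})$, then $E_n$ has a non-empty exact solution in which each $X_q$ consists of all $v(t)$ such that $t$ is a code and the machine runs forever from $(q,t)$.*

*(ii) In every convex solution, all sets lie in $K$. If $t$ is a code and $v(t)\in X_q$, then the machine runs forever from $(q,t)$. If the solution is non-empty, then $v(2^{-n})\in X_{q_0}$.*

*Proof.* (i) Define $X_q$ as stated. Let $O=\{v(1)\}$, and let $N$ consist of $v(t)$ for all codes $t$. Let $Z_r$ be the part of $N$ where counter $r$ is zero, and let $W_q=X_q\cap Z_r$. Every row of the table then holds without the convex hull.

(ii) The function $\omega(x,y)=y-x^2$ is concave and satisfies $\omega\circ T_s=s^2\omega$. Suppose that $N$ is non-empty, and let $\mu$ be the minimum of $\omega$ on $N$. By concavity, the row of $N$ gives $\mu\ge\min(0,\mu/4,\mu/9)$, which forces $\mu\ge0$. So $N\subseteq K$, and likewise $Z_2,Z_3\subseteq K$. Also $O\subseteq K$, and the last column puts the remaining sets in $K$.

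Hence every union in the middle column lies in $K$. If the extreme point $v(t)$ belongs to the convex hull of such a union, it belongs to the union itself.

Let $t>0$ and $v(t)\in N$. Then $t=1$, or $v(2t)\in N$, or $v(3t)\in N$. Since $N\subseteq[0,1]^2$, repeating this step must end at $1$, so $t$ is a code. In the same way, if $t>0$ and $v(t)\in Z_r$, then $t$ is a code in which counter $r$ is zero.

Now let $t$ be a code with $v(t)\in X_q$. Then $q$ does not halt, and the next configuration has the same property:

- If $q$ increments $r$, then $v(t/r)\in X_{q'}$.
- If $q$ tests $r$ and $v(t)\in W_q$, then $v(t)\in Z_r$. So the counter is zero, and $v(t)\in X_{q'}$.
- If $q$ tests $r$ and $v(t)\notin W_q$, then $v(rt)\in X_{q''}\subseteq N$. So $rt$ is a code, the counter is positive, and the next configuration is $(q'',rt)$.

Therefore the machine runs forever. Finally, if the solution is non-empty, the last column shows that one of $O,Z_2,Z_3,N$ is non-empty, and then that $v(2^{-n})\in X_{q_0}$. ∎

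Let $\mathbb H_n=\mathbb H_{E_n}$, with the same box and the same numbers $\varepsilon_{ijg}$ for all $n$.

**Theorem 1.** *The systems $\mathbb H_n$ are safe, deterministic, bounded, recursion-free and of arity 3. They differ only in the constants $2^{-n}$ and $4^{-n}$. Moreover:*

*(a) The set of $n$ for which the alternation succeeds on $\mathbb H_n$ is r.e.-complete.*

*(b) No computable function of $n$ bounds the number of rounds needed when it succeeds.*

*(c) For some $n$, the limit has infinitely many extreme points, and it is undecidable whether a given rational atom belongs to it.*

*Proof.* If the machine runs forever from $(q_0,2^{-n})$, then $\mathfrak f\in L$ by Propositions 3(i) and 2(i). Conversely, if $\mathfrak f\in L$, then it runs forever by Propositions 2(ii) and 3(ii). By Proposition 1, the alternation succeeds exactly when the machine halts. This is (a). Since every round is computable, (b) follows.

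For (c), fix an $n$ on which the machine runs forever, and let $i$ be the index of $X_{q_0}$. By the same propositions, $v(2^{-k})\in L[\mathsf c_i^1]$ iff the machine runs forever from $(q_0,2^{-k})$. The set of these $k$ is undecidable, and hence infinite. The corresponding points are extreme because $L[\mathsf c_i^1]\subseteq K$. ∎

### 3.3 Other Ways to Alternate

Theorem 1 does not depend on the details of (1). With the tight rule, it covers the iterated query-answer transformation of [1, Sect. 3.2].

It also covers the classical iteration [3,4], with the meet taken after the hull in both directions. There the forward rule is plain, and the backward equation is $b_i=d_i\cap(\{\mathfrak f\}\cup\operatorname{hull}\operatorname{pre}|_{\mathbb A}(b_i))$. By the proof of Proposition 1, the limit of this iteration contains every stable set. It also satisfies (F) for the plain rule and (B) with the unrestricted pre-condition. The proof of Proposition 2(ii) uses nothing more.

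Note that the systems $\mathbb H_n$ are easy to prove safe by other means. If each $\mathsf A_i$ is split into two predicates according to the sign of its last argument, one forward analysis succeeds. The difficulty belongs to the proof method and not to the programs.

## 4 Two Variables: Computing the Limit

The construction of Section 3 passes a planar convex set, with any number of vertices, through a slice of a three-dimensional one. In the plane a slice is a segment, and it carries only its two endpoints. The next proposition says that, as a result, the spurious part of a planar convex hull is spanned by a bounded number of points.

**Proposition 4.** *Let $G\subseteq\mathbb R^2$ be compact and convex. Let $S$ be a finite union of polytopes, described by $\ell$ inequalities in total, that contains every extreme point of $G$. Then there is a set $V$ of at most $6\ell\,2^\ell$ extreme points of $G$ such that $G\subseteq S\cup\operatorname{conv}V$.*

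*Proof.* The boundary lines of the inequalities cut the plane into at most $2^\ell$ open convex cells. Each cell lies in $S$ or is disjoint from it. Since $S$ is closed, its complement is covered by the closures of the cells disjoint from $S$.

Let $C$ be such a cell, and let $w$ be an extreme point of $G\cap\overline C$. If $w$ were in the open set $C$, it would be an extreme point of $G$ outside $S$. So $w$ lies on one of the lines, and it is an endpoint of the segment in which this line meets $G\cap\overline C$. Thus $G\cap\overline C$ has at most $2\ell$ extreme points.

Each of them is a convex combination of at most three extreme points of $G$. Let $V$ collect these extreme points of $G$ over all the cells. ∎

**Theorem 2.** *Let $\mathbb H$ be a bounded recursion-free system of arity at most 2, with any number of atoms in its clause bodies.*

*(a) Every $L[p]$ is a polygon, possibly degenerate or empty, with at most $\nu$ vertices. The bound $\nu$ can be computed from the numbers of predicates, clauses, body atoms, variables and inequalities. This holds for real coefficients too.*

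*(b) For rational coefficients, the vertices are algebraic and can be computed. In particular, it is decidable whether the alternation succeeds.*

*Proof.* We regard $\mathbb R^0$ and $\mathbb R^1$ as subsets of the plane, and we may assume that $L\ne\varnothing$. We will construct a stable set $\Psi\supseteq L$ that is a finite union of polytopes at each predicate. Since $L$ is the greatest stable set, the two will be equal.

*Forward step.* We define a set $\Phi\supseteq L$ along the order of the predicates. Suppose that it is defined before $p$, as a finite union of polytopes at each predicate. Let

$$S=\operatorname{post}(\Phi)[p],\qquad G=\operatorname{conv}\big(F(L,L)[p]\big).$$

Then $S$ is a finite union of polytopes, and $G\supseteq L[p]$ by (F). The extreme points of $G$ lie in the compact set $F(L,L)[p]$, which is contained in $S$. Proposition 4 gives a finite set $V_p\subseteq F(L,L)[p]$ such that

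$$\Phi[p]:=\operatorname{post}(\Phi)[p]\cup\operatorname{conv}V_p\ \supseteq\ L[p].$$

*Backward step.* We define $\Psi\supseteq L$ against the order, starting with $\mathfrak f\in\Psi$. For $p\ne\mathfrak f$, let

$$S=\operatorname{pre}|_\Phi(\Psi)[p],\qquad G=L[p].$$

By (B), and since $L$ is convex, $G$ is the convex hull of $\operatorname{pre}|_L(L)[p]$. So its extreme points lie in that set, which is contained in $S$. Proposition 4 gives a finite set $V'_p\subseteq\operatorname{pre}|_L(L)[p]$ such that

$$\Psi[p]:=\operatorname{pre}|_\Phi(\Psi)[p]\cup\operatorname{conv}V'_p\ \supseteq\ L[p].$$

We have $\operatorname{conv}V'_p\subseteq L[p]$, and therefore $L\subseteq\Psi\subseteq\Phi$.

*Stability.* By the definition of $\Psi$,

$$\text{an instance with body in }\Phi\text{ and head in }\Psi\text{ has its body in }\Psi.\tag{4}$$

Hence $\operatorname{pre}|_\Phi(\Psi)=\operatorname{pre}|_\Psi(\Psi)$. Also $V'_p\subseteq\operatorname{pre}|_L(L)[p]\subseteq\operatorname{pre}|_\Psi(\Psi)[p]$. Together these give (B).

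For (F), let $w\in\Psi[p]\subseteq\Phi[p]$. If $w\in\operatorname{post}(\Phi)[p]$, then by (4) the atom $p(w)$ lies in $\operatorname{post}(\Psi)\cap\Psi\subseteq F(\Psi,\Psi)$. Otherwise $w\in\operatorname{conv}V_p$, and $V_p\subseteq F(L,L)[p]\subseteq F(\Psi,\Psi)[p]$.

Thus $\Psi=L$. Each $L[p]$ is convex and is a finite union of polytopes, so it is a polygon.

*The bound.* The construction takes two steps per predicate. Each step forms products, intersections and projections of polytopes obtained earlier, and adds the convex hull of a bounded number of points. Fourier–Motzkin elimination bounds the number of inequalities of a projection independently of the coefficients. So we can compute a bound on the number of inequalities at every step, and hence a bound $\nu$ on the number of vertices. This proves (a).

For (b), describe a set of atoms by at most $\nu$ generating points per predicate. By Carathéodory's theorem, its stability is a first-order statement over the reals. By (a) and Proposition 1, $L$ is the greatest stable set of this form. So we can write down a first-order formula with rational coefficients that defines $L$. By Tarski's theorem [18], the vertices of $L$ are algebraic and computable, and emptiness of $L$ is decidable. ∎

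Example 1 has arity 2, so the theorem covers sequences that never stabilise. It also gives a computable cut-off for this arity. There are finitely many systems of each size, and we can decide on which of them the alternation succeeds and count the rounds.

## 5 Keeping the Inputs

In the encoding of procedures described in [1, Example 2], a predicate records the state at the entry together with the current state. We now show that such read-only arguments change the power of the alternation.

We say that $\mathbb H$ *keeps its inputs* if the following conditions hold.

- Its only clause without body atoms is $\mathsf{in}(\mathbf u)\leftarrow\mathbf u\in U$, for a polytope $U$, and no other clause has head $\mathsf{in}$.
- In every other clause, the arguments of all atoms except $\mathfrak f$ begin with the same vector of variables $\mathbf u$.

We call this initial part of an atom its *input*. For a real vector $\mathbf c\in U$, the system $\mathbb H[\mathbf c]$ is obtained by replacing $U$ with $\{\mathbf c\}$.

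**Theorem 3.** *Let $\mathbb H$ be bounded and recursion-free, and let it keep its inputs. The alternation succeeds on $\mathbb H$ iff it succeeds on $\mathbb H[\mathbf c]$ for every $\mathbf c\in U$.*

*Proof.* A stable set of $\mathbb H[\mathbf c]$ is stable for $\mathbb H$. By Proposition 1, this gives one direction.

Conversely, suppose that the limit $L$ for $\mathbb H$ contains $\mathfrak f$. By (F) it contains other atoms too. Their inputs lie in $U$, since this holds in $d_1$. Let $\mathbf c$ be one of these inputs with the largest Euclidean norm. Let $Y$ consist of $\mathfrak f$ and the atoms of $L$ with input $\mathbf c$. We show that $Y$ is stable for $\mathbb H[\mathbf c]$.

We use strict convexity of the norm. If $\mathbf c$ is a convex combination, with positive weights, of vectors of norm at most $\|\mathbf c\|$, then all these vectors equal $\mathbf c$.

An atom of $Y$ other than $\mathfrak f$ is a convex combination of atoms in $\operatorname{pre}|_L(L)\subseteq L$. These must all have input $\mathbf c$. So the instances that put them in $\operatorname{pre}|_L(L)$ have both body and head in $Y$. This gives (B).

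An atom of $Y$ other than $\mathfrak f$ and $\mathsf{in}(\mathbf c)$ is a convex combination of atoms in $F(L,L)$. Each of these shares its input with a body atom in $L$, so they all have input $\mathbf c$. Hence they belong to $F(Y,Y)$. Condition (F) is immediate for $\mathsf{in}(\mathbf c)$.

It remains to check (F) for $\mathfrak f$. Take the last predicate other than $\mathfrak f$ at which $Y$ is non-empty. By (B), it occurs in the body of an instance with body and head in $Y$, and this head can only be $\mathfrak f$.

Thus $Y$ is stable and non-empty, and the alternation fails on $\mathbb H[\mathbf c]$. ∎

It follows that inputs do not count towards the threshold of Theorem 2.

**Corollary 1.** *Success of the alternation is decidable for bounded recursion-free systems that keep their inputs and whose predicates have at most two further arguments. The number of inputs is arbitrary.*

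*Proof.* All atoms of a stable set of $\mathbb H[\mathbf c]$, except $\mathfrak f$, have input $\mathbf c$. Substituting $\mathbf c$ for $\mathbf u$ and erasing these arguments gives a system of arity at most 2 with real coefficients and the same stable sets. The bound $\nu$ of Theorem 2(a) does not depend on $\mathbf c$. By Theorem 3, the alternation fails on $\mathbb H$ iff, for some $\mathbf c\in U$, this system has a non-empty stable set generated by at most $\nu$ points per predicate. This is a first-order sentence over the reals. ∎

Now let $\mathbb H$ also be deterministic. The least model of $\mathbb H[\mathbf c]$ is a single execution, so it has at most one atom per predicate and equals $d_1$. By Theorem 3, the alternation is complete. We can also bound the number of rounds.

**Theorem 4.** *Let $\mathbb H$ be a bounded, recursion-free, deterministic system of bit size $s$ that keeps its inputs. If $\mathbb H$ is safe, then the alternation succeeds within $2^{\operatorname{poly}(s)}$ rounds.*

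The proof is in Appendix A.

Adding a copy of the arguments of $\mathsf{start}$ to every predicate other than $\mathfrak f$ puts each $\mathbb H_n$ in this form, with arity 6. So for the same programs, one encoding makes the outcome undecidable, while another guarantees success within $2^{\operatorname{poly}(n)}$ rounds. The next example shows that Theorem 4 cannot be improved to a polynomial bound.

**Example 2 – Computing the Same Value Twice.** Let $\tau(x)=1-|2x-1|$, and let all variables range over $[0,1]$. For $0\le i<n$, take the following clauses, where a clause that mentions $\tau$ stands for its two affine cases:

$$
\begin{aligned}
&\mathsf{in}(u)\leftarrow\mathit{true}, && p_0(u,u)\leftarrow\mathsf{in}(u), && p_{i+1}(u,\tau(x))\leftarrow p_i(u,x),\\
&q_0(u,x,u)\leftarrow p_n(u,x), && q_{i+1}(u,x,\tau(y))\leftarrow q_i(u,x,y), && \mathfrak f\leftarrow q_n(u,0,1).
\end{aligned}
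$$

This system is deterministic and keeps its input. It is safe, because $x=y=\tau^n(u)$ at $q_n$.

Consider the collinear atoms $p_n(j2^{-n},0)$ for $j=0,\dots,2^n$. For even $j$ we have $\tau^n(j2^{-n})=0$, so the atom is derivable. For odd $j$ we have $\tau^n(j2^{-n})=1$, so the atom leads to $\mathfrak f$. Hence membership in any model without $\mathfrak f$ changes $2^n$ times along this line. The model (2) is a Boolean combination of $2k-1$ convex sets, so it allows at most $4k-2$ changes. Every proof therefore has more than $2^{n-2}$ rounds.

## 6 Related Work

The iteration of forward and backward analyses is due to P. Cousot [3], and P. and R. Cousot applied it to logic programs [4]. The sequence (1), the restricted pre-condition and the model (2) come from A. Bakhirkin and D. Monniaux [1]. B. Kafle and J. P. Gallagher [11] and E. De Angelis et al. [6] propagate constraints in both directions by transforming the clauses. E. Frenkel, K. L. McMillan, O. Padon and S. Shoham [8] recently studied a proof system with forward and backward steps. They show that, for suitable classes of formulas, it proves more than forward steps alone. We are not aware of an earlier result on deciding whether a polyhedral forward-backward proof exists.

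The closest undecidability results concern a single invariant for a program with loops. D. Monniaux proved that the existence of a polyhedral invariant is undecidable, first with a quadratic guard [14] and then for linear programs with six variables [15]. N. Fijalkow et al. [7] treat semilinear invariants. We borrow the use of a parabola from [14,15]. The new ingredient in Theorem 1 is Proposition 2, which removes the loops. For our systems the problem of [15] is decidable, since $d_1$ is the least polyhedral model. Our results do not settle the dimensions left open there.

The extreme-point argument of Theorem 3 has a precedent in integer programming. E. Balas, J. M. Tama and J. Tind [2] study when successive convexification of disjunctions gives the exact convex hull. J. H. Owen and S. Mehrotra [16] obtain convergence in the limit for bounded mixed-integer programs. In that setting all steps act on the same variables. Theorem 3 requires this only of the inputs, and Theorem 1 shows what can happen when no variable is preserved.

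Y. Mao, Y. Zhang and M. Vechev [12] show that layerwise convex relaxations of ReLU networks are incomplete. They recover completeness by adding neurons or by partitioning the input. Theorem 4 is close in spirit to both remedies, but it obtains the effect of the partition from repeated backward analysis.

## 7 Conclusion and Future Work

For bounded recursion-free Horn clauses with non-strict linear constraints, success of the polyhedral forward-backward alternation is decidable for arity two and undecidable for arity three. From arity three on, every computable cut-off loses proofs, even on deterministic loop-free programs. Keeping the inputs as arguments makes the alternation as strong as a full case split on them, and makes it complete for the deterministic systems of this class.

Several questions remain. *First*, our positive results use compactness, and we do not know whether Theorem 2 survives unbounded variables or strict inequalities. *Second*, the procedure of Theorem 2 relies on crude bounds and on quantifier elimination, and the complexity of the planar problem is open. *Finally*, we would like to know for which programs with loops read-only arguments give a guarantee like that of Theorem 3.

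## A Proofs

**Theorem 4.** *Let $\mathbb H$ be a bounded, recursion-free, deterministic system of bit size $s$ that keeps its inputs. If $\mathbb H$ is safe, then the alternation succeeds within $2^{\operatorname{poly}(s)}$ rounds.*

*Proof.* We show that an atom of $d_k$ whose input has almost the largest norm is close to a derivable atom. Such atoms cannot lead to the goal, so each round removes a shell of inputs of fixed thickness.

**An error bound.** We use the following standard fact ([10]; [17, Ch. 10]). For a system of rational linear inequalities of bit size $\operatorname{poly}(s)$, there is a constant $\theta_0\le2^{\operatorname{poly}(s)}$, with $\theta_0\ge 1$, that has the following property. If a point violates each inequality by at most $\eta<1/\theta_0$, then the system has a solution within distance $\theta_0\eta$ of that point.

We may assume that the arguments of atoms in clauses are variables. The executions along a fixed sequence of clauses are then the solutions of such a system, in which equalities link consecutive clauses.

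Let $M$ be the least model. Each $M[p]$ is compact. Write $\mathbf u(w)$ for the input part of an argument vector $w$. Put

$$\Delta_p(w)=\min\big(1,\operatorname{dist}(w,M[p])\big),$$

with $\Delta_p=1$ if $M[p]$ is empty. In particular, $\Delta_{\mathfrak f}=1$. There is a constant $\theta$ with $1\le\theta\le2^{\operatorname{poly}(s)}$ and the following properties.

1. Every argument vector in a clause instance has norm at most $\theta/2$.
2. For an instance with body $p'(w')$ and head $p(w)$, we have $\Delta_p(w)\le\theta\,\Delta_{p'}(w')$.
3. For $m,m'\in M[p]$, we have $\|m-m'\|\le\theta\,\|\mathbf u(m)-\mathbf u(m')\|$.

Property 1 follows from the size of the vertices of rational polytopes.

Property 2 is trivial if $\Delta_{p'}(w')\ge1/\theta_0$. Otherwise, take an execution that ends in a point of $M[p']$ nearest to $w'$, and append the given instance. Only the linking equalities are violated, and by at most $\Delta_{p'}(w')$. The error bound gives a true execution that ends within $\theta_0\Delta_{p'}(w')$ of $w$.

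For property 3, let $\eta=\|\mathbf u(m)-\mathbf u(m')\|$. If $\eta\ge1/\theta_0$, use property 1 and enlarge $\theta$. Otherwise, take executions that end in $m$ and $m'$, and add equalities between their inputs. The error bound gives two executions with the same input that end within $\theta_0\eta$ of $m$ and $m'$ respectively. By determinism they end in the same point, so $\|m-m'\|\le2\theta_0\eta$.

**One forward analysis.** Suppose that $\mathfrak f\in d_k$. Let $\rho_k$ be the maximum of $\|\mathbf u(w)\|^2$ over the other atoms of $d_k$, and put $\delta(w)=\rho_k-\|\mathbf u(w)\|^2$. We claim that, for the $j$-th predicate $p\ne\mathfrak f$ in the order and every $w\in d_k[p]$,

$$\Delta_p(w)\le(6\theta^3)^j\sqrt{\delta(w)}.\tag{5}$$

For $p=\mathsf{in}$, the left side is zero. Otherwise, let $\gamma=(6\theta^3)^{j-1}$, and assume (5) for the earlier predicates. Write $w=\sum_i\lambda_iw_i$ as a convex combination of points of $\operatorname{post}(d_k)[p]$. Each $w_i$ has the same input as its body atom. So $\delta(w_i)\ge0$, and property 2 gives

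$$\Delta_p(w_i)\le\theta\gamma\sqrt{\delta(w_i)}.$$

Expanding the squares gives

$$\delta(w)=\sum_i\lambda_i\,\delta(w_i)+\sum_i\lambda_i\|\mathbf u(w_i)-\mathbf u(w)\|^2.\tag{6}$$

If $M[p]$ is empty, then every $\delta(w_i)$ is at least $(\theta\gamma)^{-2}$. By (6), so is $\delta(w)$, and (5) follows.

Otherwise, let $m_i\in M[p]$ be nearest to $w_i$. By property 1,

$$\|w_i-m_i\|\le\theta\Delta_p(w_i)\le\theta^2\gamma\sqrt{\delta(w_i)}.$$

Put $r_i=\|w_i-m_i\|+\|\mathbf u(w_i)-\mathbf u(w)\|$. By (6) and Jensen's inequality,

$$\sum_i\lambda_ir_i\le(\theta^2\gamma+1)\sqrt{\delta(w)}\le2\theta^2\gamma\sqrt{\delta(w)}.$$

Let $i_0$ minimise $r_i$. Since $\|\mathbf u(m_i)-\mathbf u(w)\|\le r_i$, property 3 gives $\|m_i-m_{i_0}\|\le2\theta r_i$. Therefore

$$\|w-m_{i_0}\|\le\sum_i\lambda_i\big(\|w_i-m_i\|+\|m_i-m_{i_0}\|\big)\le(1+2\theta)\sum_i\lambda_ir_i\le6\theta^3\gamma\sqrt{\delta(w)}.$$

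This proves (5).

**One backward analysis.** Let $J$ be the number of predicates, and put $\zeta=\theta^{-2}(6\theta^3)^{-2J}$. Suppose that $p(w)\in d_k$ is the body of an instance with head $\mathfrak f$. Property 2 and (5) give $1\le\theta(6\theta^3)^J\sqrt{\delta(w)}$. That is, $\|\mathbf u(w)\|^2\le\rho_k-\zeta$.

This inequality is preserved by convex combinations, and by passing from a head other than $\mathfrak f$ to its body. So it holds for every atom of $b_k$ other than $\mathfrak f$. Since $d_{k+1}\subseteq b_k$, we get $\rho_{k+1}\le\rho_k-\zeta$ whenever $\mathfrak f\in d_{k+1}$.

Finally, $\rho_1\le\theta^2$ and every $\rho_k$ is non-negative. Hence $\mathfrak f\in d_k$ implies $k\le1+\theta^2/\zeta$, which is at most $2^{\operatorname{poly}(s)}$. ∎
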